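# CONDITIONAL GREEDY SCREENING IS CHAOTIC ON PROPORTIONAL GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conditional greedy screening adds the feature with the largest gradient, refits, and repeats. We prove that this procedure amplifies a one-label perturbation to macroscopic size. The data are two spherical Gaussian classes with mean coordinates of order at most $n^{-1/2}$, and the number of features is proportional to the sample size $n$. The screen has size $\alpha n$ for a sufficiently small fixed $\alpha>0$. The loss is logistic or quadratic, with or without a ridge penalty. With probability tending to one, flipping *any* single label changes a constant fraction of the selected features and of the predicted test labels. For logistic loss, deleting almost any single observation does the same. The screen is also sensitive to batching. If $2\le b\le n/\log n$ features are added per refit, a constant fraction of the screen changes for all but at most one of the $b$ batch alignments. The proof combines conditional independence of the unselected features with a reverse Poincaré inequality for the polytopes that contain them.

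## 1 INTRODUCTION

Exact sparse classification is expensive, so the search is often restricted to a shortlist built by forward selection. For features $\xi_i\in\mathbb R^p$, labels $y_i\in\{-1,1\}$, a loss $\ell$, and $\lambda\ge0$, let

$$f(\theta)=\frac1n\sum_{i=1}^n\ell(y_i\xi_i^\top\theta)+\frac\lambda2\|\theta\|^2. \tag{1}$$

Write $\theta^A$ for the minimizer over vectors supported on $A$. The *conditional greedy path* is

$$A_0=\varnothing,\qquad A_{t+1}=A_t\cup\Big\{\arg\max_{j\notin A_t}|\nabla_jf(\theta^{A_t})|\Big\}. \tag{2}$$

Anonymous (2027) uses this rule to screen features for GPU branch-and-bound. That paper shows that the path captures a fixed number of strong signals, even with inexact refits, when population scores are separated by a margin.

Without such a margin, two questions arise. Is the shortlist reproducible under small changes in the data? And can its sequential construction be batched without changing it? We study both for a well-conditioned design with many weak features. On a fixed support, flipping one label moves the fit by $O(n^{-1/2})$. Along the greedy path, it changes a constant fraction of the support.

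### 1.1 Related work

**Instability of model selection.** Breiman (1996) argued, through heuristics and simulations, that subset selection is unstable and can be improved by averaging perturbed fits. Bühlmann & Yu (2002) analyzed bagging of hard decisions near their thresholds. Xu et al. (2012) proved a worst-case conflict between sparsity and uniform stability using redundant features. Ma & Sun (2026) give stability guarantees for feature bagging, including random forward selection. Our result concerns typical data without redundant features, and it applies to every label simultaneously. We know of no earlier theorem of this kind.

**Greedy selection on random designs.** For quadratic loss and $\lambda=0$, rule (2) is orthogonal matching pursuit. Lozano et al. (2011) study a logistic version. Tropp & Gilbert (2007) and Fletcher & Rangan (2012) give recovery guarantees for Gaussian designs. The latter identify Brownian behavior of irrelevant scores along a path restricted to true features, which motivates our Lemma 8. Su (2018) locates the first false selection. These works describe one path, whereas we compare two paths on almost identical data.

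**Batched selection.** Iterative screening (Fan et al., 2009), stagewise pursuit (Donoho et al., 2012), and generalized orthogonal matching pursuit (Wang et al., 2012) add several features per refit. They are evaluated by their recovery of a true support. We ask whether batching reproduces the sequential screen.

**Proof techniques.** Our conditioning argument is a finite-sample form of the stopping-set principle (Zuyev, 1999). Uniformly close convex functions are known to have gradients that are close on average (Chazal et al., 2010). Lemma 4 is a Gaussian, directional version of this principle, proved by the classical truncation argument for energy estimates.

### 1.2 Contributions and scope

We prove sensitivity to one observation (Theorem 1), its consequences for prediction (Corollary 2), and sensitivity to batching (Theorem 3). All three require the Gaussian model and screen sizes of Section 2. The constants are small and not optimized. The theorems show that the screens differ, not that one is statistically better than another. Proofs are in the appendices.

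**Notation.** Norms are Euclidean or spectral unless marked. The standard Gaussian measure is $\gamma$, and $\varphi$ is its one-dimensional density. We write $L(\tau)=\log(\mathrm e/\tau)$, with $0\cdot L(0)=0$. Positive constants $c,C$ do not depend on $n$ and may change between lines. The symbols $\lesssim$ and $\asymp$ hide such constants.

## 2 INSTABILITY OF CONDITIONAL GREEDY SCREENING

### 2.1 Data model and assumptions

**(G1) Dimensions.** $n/p\to\delta\in(0,\infty)$.

**(G2) Weak Gaussian features.** The effects $\beta_1,\dots,\beta_p$ are independent draws from a fixed law $\Pi$ on $[-B,B]$, and $\mu=\beta/\sqrt n$. Given $\beta$, observations are independent, $y_i$ is a uniform sign, and $\xi_i\mid y_i\sim N(y_i\mu,I_p)$.

**(G3) Loss and penalty.** The parameter $\lambda\ge0$ is fixed. The loss is $\ell(x)=\log(1+\mathrm e^{-x})$ or $\ell(x)=(2-x)^2/8$.

Under (G2) the logistic model is correctly specified, with coefficient vector $2\mu$. The law $\Pi$ may have an atom at zero. The second loss is least squares on rescaled labels. Both losses satisfy

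$$\ell'(0)=-\tfrac12,\quad 0\le\ell''\le\tfrac14,\quad \ell''\ge\tfrac16\text{ on }[-1,1],\quad|\ell'''|\le1,\quad \ell(-x)=\ell(x)+x. \tag{3}$$

*Flipping* observation $i$ replaces its loss in (1) by $\ell(-\cdot)$. *Deleting* it replaces its loss by zero. We consider deletion only for logistic loss. If a restricted minimizer does not exist or is not unique, the algorithm uses zero. Lemma 6 shows that this convention is asymptotically irrelevant.

### 2.2 Sensitivity to one observation

**Theorem 1 (One observation changes the screen).** *Assume (G1)–(G3). There is $\alpha_0=\alpha_0(\delta,B)>0$ such that, for each $\alpha\in(0,\alpha_0)$, there are $c,C>0$ with the following property. With probability tending to one, simultaneously for all integers $t\in[\alpha n,\alpha_0n]$:*

*(a) For every $i$, the path $\tilde A$ obtained by flipping observation $i$ satisfies $|A_t\triangle\tilde A_t|\ge cn$.*

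*(b) For logistic loss, the same bound holds after deleting observation $i$, for all but at most $Cn/\log^2n$ indices $i$.*

**Corollary 2 (Predictions, signals, and averaging).** *In the setting of Theorem 1, the following also hold with probability tending to one, after decreasing $c$. Parts (a) and (b) apply to every flip and, for logistic loss, to all but $Cn/\log^2n$ deletions.*

*(a) The original and perturbed classifiers at step $t$ disagree on a fresh observation with probability at least $c$.*

*(b) If $\Pi(\{0\})<1$, at least $cn$ features in $A_t\setminus\tilde A_t$ have $\beta_j\ne0$.*

*(c) For logistic loss, let $\theta^{(-i)}$ be the step-$t$ fit after deleting observation $i$, and let $\mathcal L$ be the unpenalized test loss. Then*

$$\mathcal L\Big(\frac1n\sum_i\theta^{(-i)}\Big)\le\frac1n\sum_i\mathcal L(\theta^{(-i)})-c.$$

Part (c) confirms Breiman's stabilization heuristic in this model, using only leave-one-out perturbations.

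### 2.3 Comparison with marginal screening

Marginal screening can be carried out by ranking the scores $\sqrt n|\nabla_jf(0)|$. With probability tending to one, a flip changes every score by $O(\sqrt{\log n/n})$. The scores are independent with a bounded density, so every interval of that length contains $O(\sqrt{n\log n})$ of them. At most this many marginal selections change. The linear bound in Theorem 1 is therefore an effect of repeated conditioning.

The theorem is compatible with the containment guarantee of Anonymous (2027), which concerns a fixed number of strong signals and $O(n/\log p)$ steps.

## 3 BATCHED SELECTION

A *schedule* is a deterministic set of refit times containing zero. The corresponding path follows (2), but at each step it uses the gradient from the most recent refit. Adding $b$ features per refit gives the schedules

$$\{0\}\cup\{o,o+b,o+2b,\dots\},\qquad o\in\{1,\dots,b\}.$$

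We call $o$ the *offset*.

**Theorem 3 (Batching changes the screen).** *Assume (G1)–(G3), and take $\alpha<\alpha_0$ as in Theorem 1. There is $c>0$ such that the following hold with probability tending to one.*

*(a) For every $t\in[\alpha n,\alpha_0n]$ and $2\le b\le n/\log n$, all but at most one of the $b$ offsets give $|A_t\triangle\tilde A_t|\ge cn$.*

*(b) For any prescribed schedule with at most $n^{1/201}$ refits, the same bound holds at each of its refit times in $[\alpha n,\alpha_0n]$.*

A uniformly random offset thus changes a constant fraction of the screen with probability at least $1-1/b-o(1)$. We do not rule out the single exceptional offset in (a), which may depend on the data and on $t$.

## 4 AMPLIFICATION OF SMALL DISAGREEMENTS

### 4.1 The polytope of unselected features

Let $X$ have entries $y_i\xi_{ij}$, always with the original labels. Put $Z=X/\sqrt n$ and $e=\mathbf 1/\sqrt n$. The columns $x_j$ of $X$ are independent with law $\nu=\int N(\beta e,I_n)\,\Pi(d\beta)$.

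Let $\ell_i$ be the possibly modified loss of observation $i$. A fit $\theta$ has *residual* $r$ and *slope* $w$, defined by

$$r_i=-\frac{\ell_i'((X\theta)_i)}{\sqrt n},\qquad a=\langle e,r\rangle,\qquad w=\frac ra-e\ \in e^\perp.$$

Thus $\nabla f(\theta)=-Z^\top r+\lambda\theta$.

A *path* is specified by a schedule and an objective with at most one modified observation. It is *sequential* if it refits at every step. Let $\theta_u,r_u,a_u,w_u$ denote the quantities in use at step $u$, and put

$$c_u=\max_{j\notin A_u}|\langle x_j,r_u\rangle|,\qquad K_s=\{x:|\langle x,r_u\rangle|<c_u\text{ for all }u<s\}.$$

Almost surely, $j\notin A_s$ exactly when $x_j\in K_s$.

Set $T=\lfloor\alpha_0n\rfloor$. Fix a deterministic family $\mathcal P$ of at most $n^3$ paths that includes all paths in the theorems. Given a sequential *reference* path and a *comparison* path, marked by tildes, define

$$\rho(u)=\min\{\|w_u-\tilde w_{u'}\|^2:\ u'\le T\text{ is a refit time of the comparison path}\}.$$

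### 4.2 From different slopes to different selections

**Lemma 4 (Directional reverse Poincaré inequality).** *Let $F_1,F_2$ each be a minimum of finitely many affine functions with gradients in a set $\mathcal W$. Let $Q$ be an orthogonal projection, $w_*$ a vector, and $z$ standard Gaussian. Put $\omega=\mathbb E\sup_{w\in\mathcal W}|\langle z,Q(w-w_*)\rangle|$. For every $h>0$,*

$$\mathbb E\big[\|Q\nabla(F_1-F_2)\|^2;\ |F_1-F_2|<h\big]\le4h\omega.$$

**Proposition 5 (Amplification).** *Assume (G1)–(G3), with $\alpha_0$ sufficiently small. There is $\bar d>0$ such that the following holds with probability tending to one, for all sequential reference paths in $\mathcal P$. Let*

$$n^{-1.008}\le d\le\bar d,\qquad\epsilon=d^{1/200},\qquad\epsilon n\le s\le T.$$

*There is a probability measure $\chi$ on the integers in $[s-\epsilon n,s)$, determined by $d$, $s$, and the reference path, such that every comparison path in $\mathcal P$ satisfies*

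$$\chi\{u:\rho(u)\ge d\}\ge\epsilon\quad\Longrightarrow\quad\rho(s)\ge d/\epsilon=d^{199/200}.$$

The idea is a feedback loop. A disagreement on $dn$ features tilts the faces of the polytope by about $\sqrt d$. Tilted faces leave a region between the two polytopes, and features in that region become new disagreements. Lemma 4 with $Q=I$ gives this region measure of order only $d$, which yields no growth.

The gain comes from the direction of the tilt. A small disagreement keeps a constant fraction of its length after the coarse increments of the path are projected out. That projection makes $\omega$ small, so the region is much larger. About $\log\log n$ repetitions take a disagreement from order $1/n$ to constant order.

## 5 CONCLUSION

For Gaussian classes with weak features and small proportional screen sizes, one label changes a constant fraction of a conditional greedy screen. Neither a fixed ridge penalty nor a well-conditioned design prevents this, and batching has the same effect under the conditions of Theorem 3. Open questions include the exact limiting overlap of two screens, the exceptional offset, and correlated designs.

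## A UNIFORM ESTIMATES ALONG THE PATHS

Throughout, $n$ is large. We use Gaussian concentration and Dudley's entropy bound (Vershynin, 2018), the Dvoretzky–Kiefer–Wolfowitz inequality, and two further standard facts.

- With probability at least $1-2\mathrm e^{-x^2/2}$, the singular values of a standard Gaussian $N\times m$ matrix, $N\ge m$, lie within $\sqrt m+x$ of $\sqrt N$.
- If $E\subseteq\mathbb R^N\times\mathbb R$ is convex, then $v\mapsto\gamma\{x:(x,v)\in E\}$ is log-concave (Prékopa, 1973).

The density of $N(\beta e,I)$ with respect to $\gamma$ has even part $\mathrm e^{-\beta^2/2}\cosh(\beta\langle x,e\rangle)$ and $L^2$ norm $\mathrm e^{\beta^2/2}$. Hence, for every symmetric set $E$,

$$\mathrm e^{-B^2/2}\gamma(E)\le\nu(E)\le\mathrm e^{B^2/2}\gamma(E)^{1/2}. \tag{4}$$

### A.1 Comparing two fits

Put $\eta=10^{-6}$. For small $\alpha_0$, with probability tending to one, all column sets $|S|\le2T$ and row sets $|I|\ge(1-3\cdot10^{-4})n$ satisfy

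$$\tfrac12\|v\|\le\|Z_{I,S}v\|\le2\|v\|\ \text{ for all }v,\qquad\|Z_S^\top e\|\le\eta. \tag{5}$$

This follows from the singular-value bound, a chi-squared tail bound, and a union bound. The mean of $Z_S$ given $\beta$ contributes at most $B\sqrt{2\alpha_0}$ in norm. We work on this event.

Suppose two margin vectors have norm at most $\sqrt n/100$. Then both lie in $[-1,1]$ on all but $2\cdot10^{-4}n$ rows. Let $D$ be the diagonal matrix of secant slopes of the $\ell_i'$ between them. By (3), $D_{ii}\ge1/6$ on a set $I$ as in (5), which may be chosen to avoid any two given rows. Consequently,

$$Z_S^\top DZ_S\succeq I_{|S|}/24. \tag{6}$$

Consider two fits on sets $A,\tilde A$ of size at most $T$, possibly with different modified observations. Let $I_0$ be the set of modified rows, let $J=A\triangle\tilde A$, and let $\Delta$ denote differences between the fits. Put

$$N_J(v)=\|Z_J^\top v\|+\|v_{I_0}\|\le3\|v\|.$$

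Define $g\in\mathbb R^J$ by $g_j=Z_j^\top r$ for $j\in\tilde A\setminus A$ and $g_j=-Z_j^\top\tilde r$ for $j\in A\setminus\tilde A$.

**Lemma 6.** *Each fit exists uniquely and satisfies $\|\theta\|\le24\eta$ and $\|r-e/2\|\le13\eta$. In particular, $1/4\le a\le\|r\|\le1$. For two fits,*

$$\|\Delta\theta\|+\|g\|\lesssim\|\Delta r\|\asymp\|\Delta w\|\asymp N_J(\Delta w), \tag{7}$$

$$\|\Delta r\|\lesssim\min\{\|g\|,\|\Delta\theta_J\|\}+n^{-1/2}. \tag{8}$$

*Proof.* The restricted gradient at zero has norm at most $\eta$. By (6), $f$ is $1/24$-strongly convex on the restricted ball of radius $1/200$. Convexity gives a unique minimizer, of norm at most $24\eta$. The residual bound follows from (3) and (5).

Using secant slopes of the unmodified loss, write

$$\Delta r=-DZ\Delta\theta+\pi,\qquad\operatorname{supp}\pi\subseteq I_0,\quad\|\pi\|\le2n^{-1/2}. \tag{9}$$

Restricting to the rows $I$ gives $\|\Delta\theta\|\le12\|\Delta r\|$. Also $\|\Delta r\|\le\|\Delta\theta\|/2+2n^{-1/2}$.

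By optimality, $Z^\top\Delta r-\lambda\Delta\theta$ vanishes on $A\cap\tilde A$ and equals $g$ on $J$. Thus $\|g\|\lesssim\|\Delta r\|$, and $E:=-\langle\Delta r,Z\Delta\theta\rangle$ satisfies

$$E\le\min\{\|g\|,\|Z_J^\top\Delta r\|\}\,\|\Delta\theta_J\|.$$

Equation (9) gives two lower bounds:

$$E\ge\tfrac1{24}\|\Delta\theta\|^2-4n^{-1/2}\|\Delta\theta\|,\qquad E\ge4\|\Delta r_{I_0^c}\|^2-2\|\Delta r_{I_0}\|\|\Delta\theta\|.$$

The first, together with $\|g\|\lesssim\|\Delta\theta\|+n^{-1/2}$, proves (8). The second gives $\|\Delta r\|\le7N_J(\Delta r)$.

Finally,

$$a\Delta w=\Delta r-\langle e,\Delta r\rangle\,\tilde r/\tilde a. \tag{10}$$

Since $N_J(\tilde r)\le40\eta$, we get $N_J(a\Delta w)\ge(1/7-160\eta)\|\Delta r\|$. Also $\|\Delta w\|\le20\|\Delta r\|$. This proves (7). □

### A.2 The unselected columns

**Lemma 7.** *With probability tending to one, the following hold for all paths in $\mathcal P$ and all times up to $T$.*

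*(a) $|\nu(K_u)-(1-u/p)|\le n^{-1/3}$. Moreover, $\nu(K_u)\ge1/2$, $\gamma(K_u)\ge1/2$, and $c_u\ge1/8$.*

*(b) If $J\subseteq A_u^c$ and $\tau=|J|/n\le1$, then $\|Z_J^\top r_u\|^2\le C\tau L(\tau)$. If also $|J|\ge\sqrt n$, then $\|Z_J^\top r_u\|^2\ge c\tau^3$.*

*(c) If $v\le u$ and $j\notin A_u$, then $|\langle x_j,r_u-r_v\rangle|\le C\sqrt{\log n}\,\|r_u-r_v\|$.*

*(d) For any two paths and times $s,s'$, the set*

$$E=(K_s\setminus\tilde K_{s'})\cap\{x:|\langle x,r_s\rangle|\ge1/128\}$$

*contains at least $p\nu(E)/4-20\log n$ columns.*

*Proof.* Let $\mathcal F_u$ be generated by the first $u$ selected indices and their columns. These determine $r_u$ and $K_u$. The selection event constrains each remaining column only by requiring it to lie in $K_u$. Given $\mathcal F_u$, the remaining columns are therefore independent with law $\nu(\cdot\mid K_u)$.

(a) Conditionally, $\nu(K_{u+1})/\nu(K_u)$ is the maximum of $p-u$ independent uniform variables. Hence the numbers $1-\nu(K_u)$ have the joint law of $p$ uniform order statistics. The Dvoretzky–Kiefer–Wolfowitz inequality gives the first claim. The next two follow for small $\alpha_0$, using (4) for $K_u^c$. Under $\nu$, the variable $\langle x,r_u\rangle$ has density at most $2$. Thus $1/2\le\nu(K_{u+1})\le4c_u$.

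(b) Condition on $\mathcal F_u$, on the event that $\nu(K_u)\ge1/2$ and $1/4\le\|r_u\|\le1$. The scores $Y_j=\langle x_j,r_u\rangle$ are independent, have density at most $4$, and satisfy $\mathbb E\exp(Y_j^2/4)\le C$. Exponential Markov and a union bound over sets of size $\tau n$ give the upper bound, with failure probability at most $n^{-20}$. For $\tau n\ge\sqrt n$, Chernoff's bound shows that at most $\tau n/2$ scores lie in $[-c\tau,c\tau]$, with the same failure bound. This gives the lower bound.

(c) The conditional law of $x_j$ is at most $2\nu$, so a Gaussian tail bound applies.

(d) Condition on $\mathcal F_s$ for the first path, and then run the second. At each step, lower its score threshold continuously from infinity until it meets an unselected column. Columns not yet revealed by either path remain independent, with law $\nu$ conditioned on the unswept part of $K_s$. There are always at least $p/2$ of them.

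Let $N$ count newly revealed columns with $|\langle x,r_s\rangle|\ge1/128$. This counting process has a continuous compensator $\Lambda$. Sweeping $\nu$-mass $dm$ of the relevant part of $K_s$ increases $\Lambda$ by at least $(p/2)\,dm$. At the end, $\Lambda\ge p\nu(E)/2$. Since $\exp\{-N+(1-\mathrm e^{-1})\Lambda\}$ is a supermartingale, $N\ge\Lambda/2-20\log n$ except with probability $n^{-20}$.

A union bound over paths, times, indices, and set sizes finishes the proof. □

We record three consequences. First, by (7), (8), and part (b), any two refitted models on paths in $\mathcal P$, with $\tau=|A\triangle\tilde A|/n$, satisfy

$$\|\Delta w\|^2\le C\{\tau L(\tau)+1/n\},\qquad\tau\le C\|\Delta w\|^{2/3}+2n^{-1/2}. \tag{11}$$

Second, (11) shows that the slopes of a path can be covered by $Cx^{-3}$ balls of any radius $x\le1$. Let $\mathcal W$ be a set of slopes from two paths, and let $Q$ be an orthogonal projection. Dudley's bound gives $\mathbb E\sup_{\mathcal W}|\langle z,w\rangle|\le C$, and

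$$\sup_{\mathcal W}\|Q(w-w_*)\|\le x\le1\quad\Longrightarrow\quad\mathbb E\sup_{\mathcal W}|\langle z,Q(w-w_*)\rangle|\le Cx\sqrt{L(x)}. \tag{12}$$

Third, $f$ is $(1+\lambda)$-smooth on the supports considered. Each sequential step therefore lowers it by at least $c_u^2/\{2n(1+\lambda)\}$. Applying smoothness again at $\theta_u$, a sequential path satisfies

$$\|\theta^A-\theta_u\|^2\ge c(u-v)/n\qquad(v<u,\ A\subseteq A_v). \tag{13}$$

### A.3 Increments point in new directions

**Lemma 8.** *With probability tending to one, the following holds for every sequential path in $\mathcal P$, every $m\ge n^{0.8}$, and $0\le u\le T-m$. Put $\tau=m/n$ and $v=w_{u+m}-w_u$. Let $P$ project onto the span of $e,w_u,w_{u-m},w_{u-2m},\dots$. Then*

$$\|v\|\ge c\sqrt\tau,\qquad\|Pv\|+\|v\|_\infty+\max_{|J|\le\tau^2n}\|Z_J^\top v\|\le C\tau L(\tau)^2.$$

*Proof.* The first bound follows from (7) and (13). Write $A=A_u$ and $L=L(\tau)$. Let $D$ contain the Hessian weights at $\theta_u$, and put

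$$M=I-Z_A(Z_A^\top DZ_A+\lambda I)^{-1}Z_A^\top D.$$

This matrix is $\mathcal F_u$-measurable, and $\|M\|\le25$ by (5) and (6).

*Step 1: uniform matrix bounds.* We claim that

$$\|PDMZ_S\|+\|(MZ_S)_{I,\cdot}\|+\|Z_J^\top DMZ_S\|\le C\sqrt{\tau L} \tag{14}$$

for all sets $S\subseteq A^c$, $I\subseteq[n]$, and $J\subseteq S^c$ of size at most $m$.

Fix these sets and condition on $\mathcal F_u$ and $Z_J$. Each term has the form $\|HZ_S\|$, where $H$ is now fixed and has rank at most $m$. We may restrict to $\|H\|\le C$ and $\nu(K_u)\ge1/2$. For standard Gaussian columns, the term exceeds $C(\sqrt\tau+x)$ with probability at most $2\mathrm e^{-nx^2/2}$. The actual conditional law of $X_S$ has a density of $L^2$ norm at most $C^m$ relative to that law. By Cauchy–Schwarz, the actual probability is at most $C^m\mathrm e^{-nx^2/4}$. There are at most $\mathrm e^{CmL}$ choices of sets, so $x=C\sqrt{\tau L}$ proves (14), uniformly over paths, $u$, and $m$.

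*Step 2: linearization.* Now let $S=A_{u+m}\setminus A$. Write $\theta_{u+m}-\theta_u=(k,\vartheta)$ on $(A,S)$. By (7) and (11), $\|\vartheta\|\le C\sqrt{\tau L}$. Put $q=Z_Ak+Z_S\vartheta$ and

$$\psi_i(x)=n^{-1/2}\{\ell_i'((X\theta_u)_i+\sqrt n\,x)-\ell_i'((X\theta_u)_i)\}.$$

Then $\Delta r:=r_{u+m}-r_u=-\psi(q)$, and $Z_A^\top\psi(q)+\lambda k=0$.

Replacing $\psi$ by $D$ in this equation gives a solution $k^0$ with $q^0:=Z_Ak^0+Z_S\vartheta=MZ_S\vartheta$. Subtracting the equations yields

$$(Z_A^\top D'Z_A+\lambda I)(k-k^0)=-Z_A^\top\{\psi(q^0)-Dq^0\},$$

where $D'$ contains the secant slopes of $\psi$ between $q$ and $q^0$. Since $\|Z\theta_u+q^0\|\le1248\eta$, bound (6) applies to $D'$. Therefore

$$\|\Delta r+Dq^0\|\le C\|\psi(q^0)-Dq^0\|.$$

By (3), $|\psi_i(x)-D_{ii}x|\le\min\{|x|,\sqrt n\,x^2\}$. By (14), the $m$ largest coordinates of $q^0$ have total norm at most $C\tau L$. Every other coordinate then satisfies $\sqrt n|q_i^0|\le C\sqrt\tau L$. Since $\|q^0\|\le C\sqrt{\tau L}$,

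$$\|\Delta r+DMZ_S\vartheta\|\le C\tau L^2. \tag{15}$$

*Step 3: the required projections.* Equations (14) and (15) bound $\|P\Delta r\|$, $\|\Delta r\|_\infty$, and $\|Z_{J\setminus S}^\top\Delta r\|$ by $C\tau L^2$.

For $J_0=J\cap S$, optimality gives $\lambda\vartheta_{J_0}=Z_{J_0}^\top r_u+Z_{J_0}^\top\Delta r$. Lemma 7(b) bounds the first term by $C\tau\sqrt L$. Applying (14) to $J_0$ and $S\setminus J_0$, and using (15), we obtain

$$\|(\lambda I+Z_{J_0}^\top DMZ_{J_0})\vartheta_{J_0}\|\le C\tau L^2.$$

The matrix on the left is a Schur complement of the Hessian on $A\cup J_0$, so its eigenvalues are at least $1/24$. Thus $\vartheta_{J_0}$ and $Z_{J_0}^\top\Delta r$ have norm at most $C\tau L^2$.

Finally, $|\langle e,\Delta r\rangle|\le\|P\Delta r\|$, so (10) transfers all these bounds to $v$. □

## B PROOF OF THE AMPLIFICATION BOUND

### B.1 The reverse Poincaré inequality

*Proof of Lemma 4.* First replace each minimum by a log-sum-exp soft minimum. The resulting functions are smooth and concave, with gradients in the convex hull of $\mathcal W$. Gaussian integration by parts gives

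$$\mathbb E|\operatorname{tr}Q\nabla^2F_i|=-\mathbb E\langle z,Q(\nabla F_i-w_*)\rangle\le\omega.$$

Let $H=F_1-F_2$, and let $H_h$ be $H$ clipped to $[-h,h]$. A second integration by parts gives

$$\mathbb E[\|Q\nabla H\|^2;|H|<h]=\mathbb E\big[H_h\{\langle z,Q\nabla H\rangle-\operatorname{tr}Q\nabla^2H\}\big]\le h(2\omega+2\omega).$$

As the smoothing vanishes, the functions converge uniformly and their gradients converge almost everywhere. Fatou's lemma completes the proof. □

### B.2 Amplification over one window

*Proof of Proposition 5.* Work on the events of Appendix A. The rest of the argument is deterministic. We take $\bar d$ small enough for positive powers of $\epsilon$ to absorb constants and powers of $L=L(\epsilon)$. Set

$$m=\lceil\epsilon^{22}n\rceil,\quad\tau=m/n,\quad N=\lfloor\epsilon n/m\rfloor,\quad t=s-Nm,\quad\zeta=\epsilon^{70},\quad h=d\epsilon^{-6}.$$

Then $m\ge n^{0.8}$, $\tau^2\ge n^{-1/4}$, and $\epsilon n/2\le s-t\le\epsilon n$.

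*Step 1: recent faces carry surface mass.* Write $x=x_0e+z$ with $z\in e^\perp$, and put $\kappa_u=c_u/a_u\ge1/8$. The fiber of $K_s$ over $z$ is the interval $(-\Psi(-z),\Psi(z))$, where

$$\Psi(z)=\min_{u<s}\{\kappa_u-\langle z,w_u\rangle\}.$$

Let $u(z)$ be the minimizing index, which is unique almost everywhere. Put $W(z)=\Psi(z)+\Psi(-z)$ and $\sigma(dz)=\varphi(\Psi(z))\gamma(dz)$. Note that $\sigma\le\gamma$.

For $v\ge0$, relax the recent faces by defining

$$G(v)=\gamma\big(K_t\cap\{|x_0+\langle z,w_u\rangle|<\kappa_u+v\text{ for }t\le u<s\}\big).$$

This function is log-concave, and $G(0)=\gamma(K_s)\ge1/2$. Lemma 7(a) and (4) give $\gamma(K_t\setminus K_s)\ge c\epsilon^2$. Dudley's bound and Gaussian concentration give $G(C\sqrt L)\ge\gamma(K_t)-\epsilon^3$. Log-concavity therefore implies $G'(0+)\ge c\epsilon^2/\sqrt L$. Differentiating fiber by fiber and using symmetry,

$$2\sigma\{u(z)\ge t,\ W(z)\ge0\}\ge G'(0+)\ge c\epsilon^2/\sqrt L. \tag{16}$$

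Since $W$ is concave, $H(v)=\gamma\{W\ge v\}$ is log-concave. Fibers shorter than $1/2$ contribute at most $0.2$ to $\gamma(K_s)$, so $H(1/2)\ge0.3$. Hence $H(0)-H(\epsilon^3)\le3\epsilon^3$.

Let $\mathcal E$ be the set of $z$ satisfying

$$u(z)\ge t,\quad W(z)\ge\epsilon^3,\quad|\Psi(z)|\le1/\epsilon,\quad\max_{t\le u<s}|\langle z,w_u-w_s\rangle|\le1/32.$$

The third condition removes $\sigma$-mass at most $\varphi(1/\epsilon)$. The fourth removes at most $2\exp\{-c/(\epsilon L)\}$, by (11), (12), and concentration. Thus (16) gives $\sigma(\mathcal E)\ge\epsilon^3$.

Define $\chi$ as the law of $u(z)$ under $\sigma$ conditioned on $\mathcal E$. It does not depend on the comparison path.

*Step 2: small disagreements survive projection.* Let $V$ be the span of the increments $v_l=w_{t+lm}-w_{t+(l-1)m}$, $1\le l\le N$. Let $Q$ project onto $V^\perp$.

By Lemma 8, each normalized increment has projection at most $C\sqrt\tau L^2$ on the preceding ones. Their Gram–Schmidt triangular factor therefore differs from the identity by at most $C\sqrt{N\tau}L^2\le C\sqrt\epsilon L^2$ in Frobenius norm. Its least singular value is at least $1/2$. Lemma 8 and Cauchy–Schwarz now give

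$$N_J(v)\le C\sqrt\epsilon L^2\|v\|\qquad(v\in V,\ |J|\le\tau^2n).$$

Suppose $\Delta w=w_u-\tilde w_{u'}$ has norm at most $\zeta$, where $u'$ is a refit time. By (11), $J=A_u\triangle\tilde A_{u'}$ has at most $\tau^2n$ elements. Then (7) gives

$$c\|\Delta w\|\le N_J(\Delta w)\le3\|Q\Delta w\|+C\sqrt\epsilon L^2\|\Delta w\|.$$

Consequently,

$$\|Q\Delta w\|\ge c\|\Delta w\|\qquad\text{whenever }\|\Delta w\|\le\zeta. \tag{17}$$

*Step 3: the boundaries are far apart.* Suppose $\chi\{\rho\ge d\}\ge\epsilon$. Then $\mathcal E'=\{z\in\mathcal E:\rho(u(z))\ge d\}$ has $\sigma$-mass at least $\epsilon^4$.

Assume, for contradiction, that some refit time $s'\le T$ satisfies

$$\|w_s-\tilde w_{s'}\|^2<d/\epsilon. \tag{18}$$

By (11), $|s-s'|<\epsilon n$, so $s'>0$. Define $\tilde\Psi$ from $\tilde K_{s'}$ as in Step 1. We bound the part of $\mathcal E'$ where $|\Psi-\tilde\Psi|<h$ in two cases.

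Where $\|\nabla\Psi-\nabla\tilde\Psi\|>\zeta$, Lemma 4 with $Q=I$ bounds the measure by $Ch/\zeta^2=C\epsilon^{54}$.

Elsewhere, the active slope of $\tilde\Psi$ is within $\zeta$ of some $w_u$ with $t\le u<s$. Restrict the minimum defining $\Psi$ to $t\le u<s$, and restrict that defining $\tilde\Psi$ to these nearby slopes. Values and gradients are unchanged almost everywhere on the set under consideration. By (11), every retained slope satisfies

$$\|Q(w-w_t)\|\le C\sqrt{\tau L}+\zeta.$$

Thus (12) gives $\omega\le C\epsilon^{11}L$. By (17) and the definition of $\mathcal E'$, the projected gradient difference has squared norm at least $cd$. Lemma 4 bounds the measure in this case by $Ch\omega/d\le C\epsilon^5L$.

Together, the two cases show that

$$\sigma\{z\in\mathcal E':|\Psi(z)-\tilde\Psi(z)|\ge h\}\ge\epsilon^4/2. \tag{19}$$

*Step 4: the gap contains many features.* Fix $z$ in the set in (19). The interval $(\Psi(z)-h,\Psi(z))$ lies in the fiber of $K_s$, because $W(z)\ge h$. If $\tilde\Psi(z)\le\Psi(z)-h$ or $-\tilde\Psi(-z)\ge\Psi(z)$, this interval misses the fiber of $\tilde K_{s'}$. Otherwise $(\Psi(z),\Psi(z)+h)$ lies in the fiber of $\tilde K_{s'}\setminus K_s$.

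In either case, an interval of length $h$ adjacent to $\Psi(z)$ lies in the symmetric difference. On it, $\varphi(x_0)\ge\varphi(\Psi(z))/2$ and

$$\langle x,r_s\rangle\ge a_s(1/8-h-1/32)\ge1/64.$$

By (18), the set where $|\langle x,r_s-\tilde r_{s'}\rangle|>1/128$ has Gaussian measure at most $2\exp(-c\epsilon/d)$. Hence the part of $K_s\triangle\tilde K_{s'}$ where both scores have absolute value at least $1/128$ has Gaussian measure at least $h\epsilon^4/5=d\epsilon^{-2}/5$.

This set is symmetric. Apply (4) and Lemma 7(d), with the paths in either order. Since $nd\epsilon^{-2}=nd^{0.99}\ge n^{0.002}$, at least $cnd\epsilon^{-2}$ indices in $A_s\triangle\tilde A_{s'}$ have $|g_j|\ge1/(128\sqrt n)$. By (7),

$$\|w_s-\tilde w_{s'}\|^2\ge c\|g\|^2\ge cd\epsilon^{-2}>d/\epsilon.$$

This contradicts (18). □

## C PROOFS OF THE MAIN RESULTS

### C.1 Iterating the amplification bound

Put $d_k=d_0^{(200/199)^k}$ and $\epsilon_k=d_k^{1/200}$, so that $d_{k-1}=d_k/\epsilon_k$. Choose the constant $d_0\le\bar d$ so small that $\sum_k\epsilon_k\le\min\{\alpha/2,1/4\}$. Let $k_*$ be the last index with $d_k\ge n^{-1.008}$. Then $d_*:=d_{k_*}<n^{-1.002}$ and $\epsilon_*:=\epsilon_{k_*}<n^{-1/200}$.

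Fix a reference path and a collection of comparison paths. Let $N_k(s)$ count those with $\rho(s)<d_k$. By Proposition 5, each path counted by $N_{k-1}(s)$ has $\chi\{\rho<d_k\}>1-\epsilon_k$. The measure $\chi$ is the same for all of them. Summing over paths gives

$$N_{k-1}(s)\le(1-\epsilon_k)^{-1}\max_{s-\epsilon_kn\le u<s}N_k(u).$$

Iterating, for $t\in[\alpha n,T]$,

$$N_0(t)\le\tfrac43\max_{\alpha n/2\le u\le T}N_{k_*}(u). \tag{20}$$

If a comparison path has $\rho(t)\ge d_0$, then (11) gives

$$|A_t\triangle\tilde A_{t'}|\ge cn\qquad\text{for each of its refit times }t'\le T. \tag{21}$$

It remains to bound $N_{k_*}$ for each kind of perturbation.

### C.2 Flips and deletions

*Proof of Theorem 1.* For a flip, the last identity in (3) shows that $\|\pi\|=n^{-1/2}$ in (9). Therefore

$$n^{-1/2}\le\|\Delta r\|+\tfrac12\|\Delta\theta\|\le7\|\Delta r\|.$$

Thus $\rho(u)\ge c/n>d_*$ at every time, and $N_{k_*}=0$. Equations (20) and (21) prove (a).

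After deleting observation $i$, every comparison residual has $\tilde r_i=0$. If $\rho(u)<d_*$, then

$$|\ell'((X\theta_u)_i)|\le\sqrt n\,\|\Delta r\|\le Cn^{-0.001}.$$

For logistic loss this forces $(X\theta_u)_i\ge c\log n$. Since $\|X\theta_u\|^2\le n$, we get $N_{k_*}(u)\le Cn/\log^2n$. Equations (20) and (21) prove (b). □

*Proof of Corollary 2.* For (a) and (b), consider the perturbations with $\rho(t)\ge d_0$.

(a) By (7) and (8), $\|\Delta\theta_J\|\ge c$. One fit therefore has norm at least $c/2$ outside the support of the other. Both fits are nonzero by (13), and both have norm at most one, so their angle is at least $c/2$. Their disagreement region is symmetric and has Gaussian measure equal to this angle divided by $\pi$. As in (4), its probability under the test distribution is at least $\mathrm e^{-\|\mu\|^2/2}$ times that measure. Finally, $\|\mu\|^2\le B^2p/n$.

(b) Given $X$, the paths are fixed and the $\beta_j$ are independent. Bayes' rule gives

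$$\mathbb P(\beta_j\ne0\mid X)\ge(1-\Pi(\{0\}))\exp\{-2B|\langle x_j,e\rangle|-B^2/2\}.$$

The set $A_t\setminus\tilde A_t$ has at least $cn$ elements. By (5), at least half of them have $|\langle x_j,e\rangle|\le C$. Hoeffding's inequality and a union bound over paths and times prove the claim.

(c) Use the path with observation $i$ deleted as the reference, and the other deletion paths as comparisons. The proof of Theorem 1(b) applies unchanged. With (8), it shows that $\|\theta^{(-i)}-\theta^{(-i')}\|\ge c$ for all but $o(n^2)$ pairs. The mean squared distance of these fits from their average is therefore bounded below by a constant.

On the unit ball, $\mathcal L$ is uniformly strongly convex. Indeed, for a unit vector $v$, the event $\{|\xi^\top\theta|\le C,\ |\xi^\top v|\ge c\}$ has probability at least $1/2$. Hence $\mathbb E[\ell''(y\xi^\top\theta)(\xi^\top v)^2]$ is bounded below. Jensen's inequality for strongly convex functions completes the proof. □

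### C.3 Batched paths

In this subsection both paths use the unmodified objective.

**Lemma 9.** *On the preceding events, if $\rho(u)<d_*$, then $u$ is a refit time of the comparison path and $A_u=\tilde A_u$. Moreover, that path has at least $u/(\epsilon_*n)$ refit times in $(0,u]$.*

*Proof.* We use strong induction, the case $u=0$ being immediate. There is $v\in[u-\epsilon_*n,u)$ with $\rho(v)<d_*$. If $u\le\epsilon_*n$, take $v=0$. Otherwise this follows from Proposition 5. By induction, $v$ is a refit time with $A_v=\tilde A_v$, and hence $r_v=\tilde r_v$.

Let $u'$ attain $\rho(u)$, and put $J=A_u\triangle\tilde A_{u'}$. By (11), $|u-u'|\le|J|\le\epsilon_*n$. If $u'\le v$, then (7) and (13) give $\rho(u)\ge c/n$, a contradiction. Thus $u$ and $u'$ both lie in $(v,v+2\epsilon_*n]$.

By Lemma 7(c), (7), and (11), the score of a column differs from its value at time $v$ by $o(1)$ throughout this interval. This holds on either path, for as long as the column remains unselected there.

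Suppose $j\in J$. One path selected it in this interval with absolute score at least $1/8$, so $|\langle x_j,r_v\rangle|\ge1/8-o(1)$. It remains unselected on the other path, so $|g_j|\ge(1/8-o(1))/\sqrt n$. By (7), this again gives $\rho(u)\ge c/n$, a contradiction.

Hence $J=\varnothing$ and $u'=u$. The count of refit times follows from $u-v\le\epsilon_*n$. □

*Proof of Theorem 3.* For (a), take the $b$ offsets as the comparison paths. Each positive time is a refit time for exactly one of them, so Lemma 9 gives $N_{k_*}(u)\le1$. By (20), the integer $N_0(t)$ is at most one. For every other offset, apply (21) at its last refit time $t'\le t$. Since $t-t'<b=o(n)$, the bound also holds at $t$, with a smaller constant.

For (b), a time $u\ge\alpha n/2$ with $\rho(u)<d_*$ would require at least $(\alpha/2)n^{1/200}$ refits, by Lemma 9. The schedule has fewer, so the right side of (20) is zero. Equation (21) completes the proof. □
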